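# Why Does a Positive Angular Span Drive Quantized AdaBoost to the Histogram Rule?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

What does boosting predict if it is never stopped? Jiang (2001) answered this for base systems whose *angular span* on the design points is positive. With one observation per design point, boosting reproduces the noisy responses and overfits. If nearby predictors are first merged into cells, AdaBoost instead converges to half the sample log odds in each nonempty cell. It then reaches the majority vote in finite time wherever there is a majority. We take this last result, his Proposition 10, as the main theorem. Its one-observation case is the overfitting limit, and its general case shows that regularization helps.

The theorem is stated there without proof. It can be deduced from general results on the convergence of the exponential cost [e.g., Collins, Schapire and Singer (2002); Telgarsky (2012); Mukherjee, Rudin and Schapire (2013)]. The obstacle is that a cell whose labels all agree pushes the minimizer to infinity, while a cell with conflicting labels destroys the weak learning condition. Those works overcome it by compactness and duality, by controlling the size of the coefficients, or by splitting the sample into two parts.

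We give a proof that needs none of these devices. In each cell, cancel the weights of the positive observations against those of the negative ones. What remains is a weighted sample with one label per design point, and the definition of the angular span applies to it directly. A telescoping sum then finishes the argument.

The whole proof is in Section 4 and uses only the definitions of Section 2. The other sections recover Jiang's overfitting bounds and his consistency rate. They also show that, for sample size $n$ and angular span $\gamma>0$, any time beyond $4n^2/\gamma^2$ serves as the "finite time". We do not treat his results on orthogonal series and thresholding.

## 2 Framework

Given a base system $H$ and a cost $C$, boosting starts from $\hat F_0=0$ and sets $\hat F_{t+1}=\hat F_t+\alpha f$, where $(\alpha,f)\in\Re\times H$ minimizes $C(\hat F_t+\alpha f)$. Ties may be broken in any (measurable) way. *LSBoost.Reg* uses a real-valued system $H_r$ and the cost $n^{-1}\sum_i\{y_i-F(x_i)\}^2$. *AdaBoost* uses a $\{\pm1\}$-valued system $H_c$, labels $z_i=2y_i-1\in\{\pm1\}$, and the cost $n^{-1}\sum_i e^{-z_iF(x_i)}$. It predicts $\hat Z_t=\mathrm{sgn}\,\hat F_t$, where $\mathrm{sgn}\,0$ may be either sign.

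In *quantized* AdaBoost the predictor space is partitioned into cells $A_1,\dots,A_m$. Every $x\in A_k$ is replaced by a fixed design point $\xi_k\in A_k$, both in training and in prediction. Let $N(\pm|k)$ count the observations in $A_k$ with label $\pm1$, and put
$$p_k=N(+|k)/n,\qquad q_k=N(-|k)/n .$$
The cost becomes
$$C(F)=\sum_{k=1}^m\left\{p_ke^{-F(\xi_k)}+q_ke^{F(\xi_k)}\right\}.$$

The *angular span* of $H_c$ is
$$\gamma=\mathrm{asp}_c(H_c;\xi_1^m)=\inf_{w,\,s}\ \max_{f\in H_c}\Big|\sum_k w_ks_kf(\xi_k)\Big|,$$
where $w$ ranges over probability vectors and $s$ over $\{\pm1\}^m$. The maximum exists because there are finitely many sign patterns. Every nonzero real vector $g$ is a multiple of some $(w_ks_k)_{k=1}^m$, so the definition says that
$$\max_{f\in H_c}\Big|\sum_k g_kf(\xi_k)\Big|\ \ge\ \gamma\sum_k|g_k|\qquad\text{for all } g\in\Re^m. \tag{1}$$

One trivial case needs a convention. If some $f\in H_c$, or its negative, fits every label, then AdaBoost takes an infinite first step and stays there. Each nonempty cell then has only one kind of label, the fit there is $\pm\infty$ with the correct sign, and all the weights defined below are zero for $t\ge1$. Propositions 2 and 4 are immediate in this case, and we leave it out of their proofs. In every other case all steps are finite.

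## 3 The Model Argument in Regression

We first recall the matching pursuit argument [Mallat and Zhang (1993); Jiang (2002)], which our proof imitates. Nothing in this section is new.

Fix distinct design points, and let $y$ and $y^{new}$ be independent response vectors with mean $\mu$ and coordinate variance $\sigma^2$. Write $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The regression angular span is
$$\gamma_r=\inf_{\|\epsilon\|=1}\ \sup_{f\in H_r,\ \|f\|>0}\langle\epsilon,f/\|f\|\rangle^2 .$$

**Proposition 1** *(Overfitting in Regression; Jiang (2001), Proposition 2). For LSBoost.Reg, the prediction error $L_t=E\|y^{new}-\hat F_t\|^2$ satisfies*
$$\big|\sqrt{L_t}-\sqrt{2\sigma^2}\big|\le\sqrt{\|\mu\|^2+\sigma^2}\;e^{-\gamma_rt/2}.$$

*Proof.* Let $r_t=y-\hat F_t$. By Pythagoras' theorem,
$$\|r_t\|^2-\|r_{t+1}\|^2=\sup_f\langle r_t,f/\|f\|\rangle^2\ge\gamma_r\|r_t\|^2. \tag{2}$$
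Hence $E\|r_t\|^2\le e^{-\gamma_rt}(\|\mu\|^2+\sigma^2)$. Now $y^{new}-\hat F_t=(y^{new}-y)+r_t$ and $E\|y^{new}-y\|^2=2\sigma^2$. Apply the triangle inequality for $(E\|\cdot\|^2)^{1/2}$. ∎

What plays the role of the residual in AdaBoost? It is the net weight of a cell.

## 4 The Limit of Quantized AdaBoost

**Proposition 2** *(Main Theorem; Jiang (2001), Proposition 10). Suppose $\gamma=\mathrm{asp}_c(H_c;\xi_1^m)>0$, and let $x\in A_k$. Then quantized AdaBoost has the following properties.*

*(i). If $N(+|k)+N(-|k)>0$, then, in $[-\infty,+\infty]$,*
$$\lim_{t\to\infty}\hat F_t(x)=\frac12\log\frac{N(+|k)}{N(-|k)}.$$

*(ii). If $N(+|k)\ne N(-|k)$, then $\lim_{t\to\infty}\hat Z_t(x)=\mathrm{sgn}\{N(+|k)-N(-|k)\}$.*

*(iii). The limit in (ii) is attained for all $t$ beyond some finite time.*

*Proof.* At time $t$, the positive and negative labels in cell $k$ carry the weights
$$u_k=p_ke^{-\hat F_t(\xi_k)},\qquad v_k=q_ke^{\hat F_t(\xi_k)}.$$
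Define the total weight and the total net weight by
$$C_t=\sum_k(u_k+v_k)=C(\hat F_t),\qquad G_t=\sum_k|u_k-v_k|.$$

Since each $f\in H_c$ takes the values $\pm1$,
$$C(\hat F_t+\alpha f)=\tfrac12(C_t-b)e^{\alpha}+\tfrac12(C_t+b)e^{-\alpha},\qquad b=\sum_k(u_k-v_k)f(\xi_k).$$
The minimum over $\alpha$ is $\sqrt{C_t^2-b^2}$. Minimizing over $f$ and applying (1) to $g=u-v$, we get the analog of (2):
$$C_t^2-C_{t+1}^2\ \ge\ \gamma^2G_t^2. \tag{3}$$
Summing over $t$ gives $\gamma^2\sum_tG_t^2\le C_0^2=1$. Therefore $G_t\to0$.

Now fix a nonempty cell $k$. Its net weight is $\psi_k(\hat F_t(\xi_k))$, where
$$\psi_k(a)=p_ke^{-a}-q_ke^{a},$$
and we have just shown that this net weight tends to zero. The function $\psi_k$ is strictly decreasing. It is positive for real $a<a^*$ and negative for real $a>a^*$, where $a^*=\frac12\log(p_k/q_k)\in[-\infty,\infty]$.

So for each real $a<a^*$ we eventually have $\psi_k(\hat F_t(\xi_k))<\psi_k(a)$, that is, $\hat F_t(\xi_k)>a$. Likewise, for each real $a>a^*$ we eventually have $\hat F_t(\xi_k)<a$. This proves (i). If $p_k\neq q_k$ then $a^*\ne0$, and the choice $a=0$ proves (ii) and (iii). ∎

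**Remark 1** *(Relation to Earlier Proofs).* Several ingredients are classical. The one-step formula is due to Freund and Schapire (1997). Summing the decreases of a cost to make its directional derivatives vanish is standard for descent methods [for boosting, see Mason, Baxter, Bartlett and Frean (2000)]. Half the log odds was identified as the pointwise minimizer by Friedman, Hastie and Tibshirani (2000). The saving comes from applying (1) to $u-v$. We have not seen the technical reports cited in Jiang (2001), so we compare with the published routes known to us.

a. The shortest is that of Collins et al. (2002) [see also Schapire and Freund (2012), Chapter 8]. It starts from the same one-step decrease, extracts a limit point of the weights by compactness, and identifies that point by a duality theorem for Bregman projections. This shows that the cost tends to its infimum over the span of $H_c$. To reach Proposition 2, one must still show that this span is all of $\Re^m$ and pass from the cost to the fit. The proof above keeps the first step and replaces the limit point, the duality theorem and the spanning argument by the single substitution giving (3). It never needs to identify the limiting cost.

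b. Breiman (2004) is close in spirit. He uses completeness of the base system to prove that population AdaBoost approaches the Bayes risk, and (1) is a quantitative form of completeness. The general analyses of Zhang and Yu (2005), Bickel, Ritov and Zakai (2006) and Mukherjee et al. (2013, Section 3) compare the fit with a reference combination, and must control the step sizes or the growth of the coefficients. Neither quantity is estimated above.

c. The closest relative of (3) is in Telgarsky (2012). His generalized weak learning rate compares the best correlation with the distance from the current weights to a set of weights uncorrelated with all base hypotheses. Our $G_t$ is an explicit distance of this kind. He relates that distance to the cost through duality and a decomposition of the sample, and Mukherjee et al. (2013, Section 4) use a similar decomposition. In our setting it would separate the cells with conflicting labels from the others. Inequality (3) treats both kinds together.

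## 5 Overfitting without Quantization

Unmodified AdaBoost on distinct design points is the case $m=n$, with one observation in each cell. Nothing cancels, and (3) reduces to the familiar exponential bound.

**Proposition 3** *(Overfitting in Classification; Jiang (2001), Proposition 3). Fix distinct $x_1^n$, and let $\gamma=\mathrm{asp}_c(H_c;x_1^n)>0$. Let all the $y_i$ and $y_i^{new}$ be independent and $\{0,1\}$-valued, with $Ey_i=Ey_i^{new}=\mu_i$. Put $\hat Y_t=(1+\hat Z_t)/2$ and*
$$L_t=n^{-1}\sum_iP\{\hat Y_t(x_i)\ne y_i^{new}\},\qquad L_\infty=n^{-1}\sum_i2\mu_i(1-\mu_i).$$
*Then $|L_t-L_\infty|\le e^{-\gamma^2t/2}$. In particular, $\sqrt{L_t}\ge\sqrt{L_\infty}-e^{-\gamma^2t/4}$.*

*Proof.* Here $G_t=C_t$, so (3) gives $C_t\le(1-\gamma^2)^{t/2}\le e^{-\gamma^2t/2}$. For each $i$,
$$\big|I[\hat Y_t(x_i)\ne y_i^{new}]-I[y_i\ne y_i^{new}]\big|\le I[\hat Y_t(x_i)\ne y_i]\le e^{-z_i\hat F_t(x_i)}.$$
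Average over $i$ and take expectations, using $P(y_i\ne y_i^{new})=2\mu_i(1-\mu_i)$. The last assertion follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

For instance, if all $\mu_i=1/4$, the limit is $3/8$ for every $n$, while the Bayes error is $1/4$.

**Remark 2** *(When Is the Angular Span Positive?).* Suppose that for each $k$ there are two members of $H_c$ that differ at $\xi_k$ and at no other design point. Given $g$, choose $k$ to maximize $|g_k|$. The two corresponding sums $\sum_jg_jf(\xi_j)$ differ by $2|g_k|$, so one of them has magnitude at least $|g_k|\ge m^{-1}\sum_j|g_j|$. Hence $\gamma\ge1/m$. If such pairs of sign patterns are limits of members of $H_r$, the same argument and continuity give $\gamma_r\ge1/m^2$.

On the line, thresholds just to the left and just to the right of $\xi_k$ form such a pair. This recovers Lemma 1 and Proposition 4 of Jiang (2001). In higher dimensions, it suffices to have the constants together with trees large enough to isolate any one design point.

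## 6 Running Time and Prediction Error

How long is the finite time in Proposition 2? The answer is not needed for the main theorem, but it also follows from (3). Since $\psi_k$ is nonincreasing and $\psi_k(0)=p_k-q_k$, the prediction $s_k=\hat Z_t(\xi_k)$ satisfies $s_k(u_k-v_k)\le s_k(p_k-q_k)$. Thus, in every cell,
$$-s_k(p_k-q_k)\le|u_k-v_k|. \tag{4}$$
(In the trivial case of Section 2, the left side is at most zero for $t\geq1$.)

**Proposition 4** *(An Explicit Time). Suppose $\gamma>0$. For every sample and every $t\ge1$, we have $G_t\le2/(\gamma\sqrt t)$. For all $t>4n^2/\gamma^2$, the prediction $\hat Z_t$ equals the majority vote in every cell with $N(+|k)\ne N(-|k)$.*

*Proof.* Since $u_kv_k=p_kq_k$, the quantity
$$D_t=\sum_k(\sqrt{u_k}-\sqrt{v_k})^2=C_t-2\sum_k\sqrt{p_kq_k}$$
differs from $C_t$ by a constant, and so is nonincreasing. We use the usual comparison between Hellinger and total variation distances [Le Cam (1973)]:
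$$D_t\le G_t,\qquad G_t^2\le D_t\sum_k(\sqrt{u_k}+\sqrt{v_k})^2\le2D_t .$$
The first inequality holds term by term. The others follow from the Cauchy–Schwarz inequality and $C_t\le1$.

Since $C_j+C_{j+1}\le2$, inequality (3) gives $D_j-D_{j+1}\ge\gamma^2D_j^2/2$. If $D_t>0$, then for every $j<t$,
$$\frac1{D_{j+1}}-\frac1{D_j}\ge\frac{D_j-D_{j+1}}{D_j^2}\ge\frac{\gamma^2}2 .$$
Hence $D_t\le2/(\gamma^2t)$, which is also true if $D_t=0$. It follows that $G_t\le2/(\gamma\sqrt t)$.

By (4), a prediction opposite to the majority in any cell forces $G_t\ge1/n$. This is impossible once $t>4n^2/\gamma^2$. ∎

The order $1/t$ for the excess cost is known in general, with constants that depend on the data [Telgarsky (2012); Mukherjee et al. (2013)]. Here the constant depends only on $\gamma$. We can therefore insert it directly into the standard risk calculation for histogram rules [see Devroye, Györfi and Lugosi (1996)].

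**Proposition 5** *(Prediction Error with Quantization). Let the observations and a new pair $(X,Z)$ be i.i.d. on $[0,1]^d\times\{\pm1\}$, with Bayes error $L^*$. Suppose $P(Z=1|X=x)$ is $K$-Lipschitz in $x$. Let the cells be $m=h^{-d}$ cubes of side $h$, and suppose $\gamma=\mathrm{asp}_c(H_c;\xi_1^m)>0$. Then, for every $t\ge1$, the error $L_t=P\{\hat Z_t(X)\ne Z\}$ satisfies*
$$L_t-L^*\le K\sqrt d\,h+\frac1{\sqrt{nh^d}}+\frac2{\gamma\sqrt t}.$$

*Proof.* Put $\rho(x)=E(Z|X=x)$ and $\delta_k=E(Z\,I[X\in A_k])$. Given the sample, the error of $\hat Z_t$ is $(1-\sum_ks_k\delta_k)/2$, while $L^*=(1-E|\rho(X)|)/2$. Their difference is
$$\frac12\sum_k\Big\{E\big(|\rho(X)|\,I[X\in A_k]\big)-|\delta_k|\Big\}+\sum_{k:\,s_k\delta_k<0}|\delta_k| .$$

A cell contributes to the first sum only if $\rho$ takes both signs on it, and then $|\rho|\le2K\sqrt d\,h$ throughout that cell. So the first term is at most $K\sqrt d\,h$.

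In the second sum, (4) gives
$$|\delta_k|=-s_k\delta_k\le|p_k-q_k-\delta_k|+|u_k-v_k|.$$
The variable $p_k-q_k$ has mean $\delta_k$ and variance at most $P(X\in A_k)/n$. The second term therefore has expectation at most
$$\sum_k\sqrt{P(X\in A_k)/n}+EG_t\le\sqrt{m/n}+\frac{2}{\gamma\sqrt t}.\qquad ∎$$

Take $h$ of order $n^{-1/(d+2)}$, and suppose the angular span is positive on each of the resulting grids. Then
$$\limsup_{t\to\infty}L_t-L^*=O\big(n^{-1/(d+2)}\big),$$
which is the rate in Section 7 of Jiang (2001). We write an upper limit because Proposition 2 makes no claim about the predicted sign in tied or empty cells.

## 7 Brief Conclusions

With a positive angular span, each round of AdaBoost lowers the squared cost by at least a fixed multiple of the squared net weight. The cost is bounded, so the net weight of every cell must vanish in the limit. With one observation per cell this means fitting the noise, and with many it means following the majority. The argument concerns finitely many design points with positive angular span. It says nothing about the predictions of unquantized AdaBoost away from the sample.
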